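\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times}
\usepackage[round]{natbib}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sop}{\mathrm{sp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\La}{\Lambda}
\newcommand{\stmt}[1]{\medskip\noindent{\it #1}.}
\newcommand{\done}{\hfill$\square$\medskip}

\title{Dropout with Weight Decay Regularizes Boltzmann Machines\\ of Any Size under Mask-Stable Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Boltzmann machines are commonly regularized by weight decay or by Dropout, and the second is often viewed as an adaptive form of the first. We prove that their combination has a property that neither has alone. We consider $\{0,1\}$-valued Boltzmann machines and the variational bound on the Dropout likelihood, with a posterior that ignores the mask or has bounded sensitivity to it. The training value of this bound controls the truncated test log-loss after polynomially many examples. The polynomial involves the number of visible nodes, the $L^2$ norm of the weights, the sensitivity, the truncation level, and the inverses of the error and of the retaining and dropping rates. It does not involve the width, the depth or the biases, and the interactions need not be weak. The same guarantee requires exponentially many examples for Dropout alone, for $L^2$ decay alone, and for $L^2$ decay combined with DropConnect or partial Dropout/DropConnect.
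\end{abstract}

\section{Introduction}
A Boltzmann machine describes binary data as the visible part of a larger random network. With one hidden layer it is a restricted Boltzmann machine (RBM), and with several it is a deep Boltzmann machine (DBM) \citep{SH09}. The number of parameters easily exceeds the number of examples, so something other than the architecture must keep the model from memorizing its training set.

\citet{WK17} brought the usual regularizers of feedforward neural networks (FFNNs) to this setting. They compared weight decay, Dropout, DropConnect and pruning, and introduced partial Dropout/DropConnect. Their consistency results concern one fixed RBM and a growing sample, where the unregularized estimator is consistent too. The question behind their study is about the opposite regime: does any of these methods prevent overfitting however large the network is?

We show that Dropout combined with $L^2$ weight decay does. The training objective is the variational bound on the Dropout likelihood, and we require inference to be stable with respect to the mask. This requirement holds for every recognition model that does not see the mask, whatever its capacity. It also holds for a fixed number of mean-field updates that do see the mask, and for exact inference in RBMs. We make three contributions. (1) We prove a generalization bound for this objective that is polynomial in the weight norm and free of the width and depth. (2) We deduce that an inverse-polynomial dropping rate suffices to learn a Boltzmann machine of polynomial total weight from polynomially many examples, inside any architecture that contains it. (3) We show that the bound fails until the sample is exponentially large if either ingredient is removed, if Dropout is replaced by DropConnect or a partial variant, or if $L^2$ is replaced by $L^s$ with $s>2$.

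The results are statistical, and we do not address the cost of optimization. The degree of our polynomial is large. The exact Dropout likelihood of a deep network is covered only when its exact posterior is stable, and we have not been able to remove this condition.

Section 2 discusses earlier work. Section 3 defines the objective and the stability condition. Section 4 states the generalization bound and explains its mechanism. Section 5 treats the other regularizers, and Section 6 concludes. All proofs are in the supplementary material at the end.

\section{Related Works}
Dropout, including the Dropout RBM, is described by \citet{S14}, who also tested it together with penalties and constraints on the weights. DropConnect masks weights instead of nodes \citep{W13}. For generalized linear models, Dropout is approximately an adaptive $L^2$ penalty \citep{WWL13}. \citet{HL17} showed that it behaves differently from weight decay in deep FFNNs. Capacity bounds for Dropout in supervised models are given by \citet{GZ16} and \citet{A21}, and \citet{M22} showed that Dropout FFNNs remain universal approximators.

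The principle that the size of the weights matters more than the size of the network goes back to \citet{B98}. For FFNNs it leads to bounds involving a product of the norms of the layers \citep{GRS18}. Less is known for Boltzmann machines. \citet{Z15} gave a Rademacher bound for RBMs that grows linearly with the number of hidden nodes, and asked about deep models. We know of no published bound for DBMs that is free of the width and holds at every value of the $L^2$ norm.

Our proof borrows several ideas. That quenched disorder destroys the coexistence of phases is due to \citet{IM75} and \citet{IW79}, and was made rigorous for low-dimensional lattice systems by \citet{AW90}. We prove a finite, quantitative statement of this kind for arbitrary weights of bounded norm, with the mask as the disorder. We isolate the large eigenvalues of the weights by a Gaussian auxiliary variable, as in \citet{KLR22}; see also \citet{E20}. We use the decoupling argument of \citet{RV13} and Lindeberg's replacement method \citep{C06}. Passing from noise stability to compression, and then to generalization, follows the outline of \citet{A18} for FFNNs.

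\section{Boltzmann Machine Regularization}
Let $x=(v,h)$, with visible vector $v\in\{0,1\}^n$ and a hidden vector $h$ of any finite length with entries in $\{0,1\}$. A Boltzmann machine has
\begin{equation}
P(x)\propto e^{H(x)},\qquad H(x)=b^Tx+\tfrac12x^TWx,
\end{equation}
where $W$ is symmetric with zero diagonal. RBMs and DBMs are obtained by forcing some entries of $W$ to vanish. We write $\si(t)=1/(1+e^{-t})$ and $\sop(t)=\log(1+e^t)$. The symbol $\star$ is the entrywise product, and $|\cdot|$ is the Euclidean norm of a vector.

\subsection{Weight Decay Regularization}
$L^s$ regularization penalizes $\sum_{i,j}|W_{ij}|^s$. We write $\|W\|^2=\sum_{i,j}W_{ij}^2$, so each edge is counted twice. For a DBM this is a sum over the layers. Biases are neither penalized nor bounded.

\subsection{Model Averaging Regularization}
A Dropout mask $m$ has $m_i=1$ at visible nodes and independent $Ber(p)$ entries at hidden nodes. Let $\bar m=E\,m$. Dropped nodes are fixed at zero, giving
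\[
P_m(x)=e^{H(x)}1_{x\le m}/Z_m .
\]
We write $P_m(v)$ for the visible marginal. The Dropout loss at $v$ is $E_m[-\log P_m(v)]$.

Deep models are trained through a variational bound. An {\it inference rule} at $v$ is a family $q=(q_m)$, where $q_m$ is a distribution on the states $x\le m$ with visible part $v$. It need not factorize. Its loss is
\begin{equation}
D(q)=E_m\KL(q_m\|P_m)=E_m\big[-E_{q_m}\log P_m(x)-\Ent(q_m)\big]\ \ge\ E_m[-\log P_m(v)],
\end{equation}
where $\Ent$ is entropy. Equality holds for the exact posteriors.

We say that $q$ has {\it sensitivity at most $S$} if the pair $(m,x)$, with $x\sim q_m$, can be coupled with a random vector $a$ such that
\begin{equation}\label{sens}
a\text{ is independent of }m,\qquad E|Wx-a|^2\le S^2 .
\end{equation}
Thus the inputs of the nodes can be predicted within $S$ without seeing the mask. The condition places no limit on how inference depends on $v$. When $\|W\|^2\le B$, it holds in the following cases.
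\begin{enumerate}
\item[(i)] {\it Blind rules.} Draw $\tilde x$ from any distribution with visible part $v$, independently of $m$, and set $x=m\star\tilde x$. The sensitivity is at most $\sqrt B$. This includes recognition models \citep{SL10,KW14} that are not given the mask.
\item[(ii)] {\it Mean-field updates.} Start from a vector $\nu$ with entries in $[0,1]$ and visible part $v$, chosen independently of $m$. Make $T$ updates $\nu_i\leftarrow\si(b_i+W_{i\cdot}(m\star\nu))$, each on a prescribed set of hidden nodes. Then draw $x_i\sim Ber(m_i\nu_i)$ independently. The sensitivity is at most $\sqrt B(1+\sqrt B/4)^T$.
\item[(iii)] {\it Rules of bounded variance.} Any rule, including the exact posterior, has sensitivity at most $S$ if $\sum_i\mathrm{Var}(W_{i\cdot}x)\le S^2$. The variance is over $m$ and $x$.
\end{enumerate}

Let $L_S(v)$ be the infimum of $D(q)$ over rules at $v$ of sensitivity at most $S$, with $\inf\emptyset=\infty$. Let $L(v)$ be the infimum over blind rules. By (i), $L_S\le L$ when $S\ge\sqrt B$.

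\subsection{Hybrid Regularization}
Our main example of a training objective is
\begin{equation}\label{obj}
\frac1N\sum_{t=1}^NL(v^{(t)})+\lambda\|W\|^2 .
\end{equation}
The exact posterior of an RBM is a blind rule, so for RBMs this is precisely the Dropout loss with weight decay. For $p=1$, it is the exact negative log-likelihood with weight decay, at any depth.

\section{Generalization of Hybrid Regularization}
Since the biases are unbounded, one unseen vector can have an arbitrarily large loss. We therefore measure test performance by
\[
\ell_\La(v)=E_m\min\{-\log P_m(v),\La\}.
\]
The level $\La=\log(2^n/\ep)$ corresponds to mixing each model with an $\ep$-fraction of the uniform distribution. Throughout, $B,S,\La\ge1$ and $p,\ep,\delta\in(0,1)$, and
\[
R=\max\Big\{n,\ B,\ S,\ \La,\ \frac1\ep,\ \frac1{p(1-p)}\Big\}.
\]
The letter $c$ denotes absolute constants.

\stmt{Proposition 1} Let $v^{(1)},\ldots,v^{(N)}$ be i.i.d.\ from any distribution $P^*$ on $\{0,1\}^n$, with $N\ge R^c\log(2/\delta)$. With probability at least $1-\delta$, every Boltzmann machine with $\|W\|^2\le B$, whatever its graph, biases and number of hidden nodes, satisfies
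\begin{equation}\label{gen}
E_{v\sim P^*}\,\ell_\La(v)\le\frac1N\sum_{t=1}^NL_S(v^{(t)})+\ep .
\end{equation}
In particular, taking $S=\sqrt B$, this holds with $L$ in place of $L_S$.\done

The sample size is polynomial in $1/(1-p)$, so very little Dropout is needed. This gives a version of the consistency result of \citet[Proposition 2]{WK17} that is uniform over architectures. It concerns the distribution rather than the parameters, and needs no identifiability.

\stmt{Corollary 1} Consider any class of Boltzmann machines containing a network with visible marginal $P^*$ and $\sum_{i,j}|W^*_{ij}|\le B_1$, where $B_1\ge1$. Let $\ep\le1/2$, $p=1-\ep/(2B_1)$, $\lambda=\ep/B_1^2$, and $N\ge(nB_1/\ep)^c\log(2/\delta)$. With probability at least $1-\delta$, every network that minimizes \eqref{obj} over the class to within $\ep$ satisfies
\[
\KL(P^*\|\hat P)\le7\ep,\qquad\text{where }\hat P(v)=(1-\ep)E_mP_m(v)+\ep2^{-n}.
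\]
\done

We now explain the mechanism. Weight decay limits the number of directions in which many nodes can move together, but not how far they can move. Two states that are very far apart can be distinguished by a node with tiny weights, and such nodes cost almost nothing. Dropout prevents states that are far apart from both being probable under most masks.

To state this, let $U$ have one row $\sqrt{\gamma}\,e^T$ for each eigenvalue $\gamma>1/4$ of $W$, where the $e$ are orthonormal eigenvectors. Append one zero row. Then $U$ has $d$ rows, with $1\le d\le16B+1$. For $u\in\mathbb R^d$, let
\begin{equation}
\phi_m(u)=-\log E_{x\sim P_m}e^{-|Ux-u|^2/2}\ge0,\qquad\phi(u)=E_m\phi_m(u).
\end{equation}
Thus $\phi(u)$ is the average log-loss of finding the collective coordinates $Ux$ near $u$.

\stmt{Proposition 2} Suppose $\|W\|^2\le B$. For $u,u'\in\mathbb R^d$, let $K=\phi(u)+\phi(u')+14B+4$. Then
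\[
|u-u'|\le B^{1/4}\Big(\sqrt n+\frac{2K}{p(1-p)}\Big)+2\sqrt{2K}.
\]
\done

It follows that all stable rules of moderate loss, at all visible vectors, concentrate in one region of polynomial diameter. In that region, all but polynomially many hidden nodes behave like Gaussian variables. Let $\cF_k$ be the set of unnormalized Boltzmann machines with $k$ hidden nodes, that is, of functions
\[
F(v)=\sum_{z\in\{0,1\}^k}e^{f(v,z)},\qquad f\text{ a real polynomial of degree at most }2 .
\]

\stmt{Proposition 3} There is an integer $k\le R^c$ with the following property. For every Boltzmann machine with $\|W\|^2\le B$, there are functions $F_m\in\cF_k$ such that, for all $v$,
\[
F_m(v)\le P_m(v)\ \text{ for every }m,\qquad E_m\min\{-\log F_m(v),\La\}\le L_S(v)+\ep .
\]
\done

So whatever fit the training objective records is also achieved by an ensemble of small networks. In this sense Dropout and weight decay together act as network pruning.

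\section{Comparison with Other Methods}
For DropConnect, each edge is retained independently with probability $p$, and a blind rule is a single distribution used for all masks. The partial methods of \citet{WK17} never drop a fixed fraction of the nodes or edges, namely those with the largest weights. We compute this protected set from the network's own weights. In each case $L$ is the best loss of a blind rule, so it is at least the corresponding exact loss.

\stmt{Proposition 4} For any $v^{(1)},\ldots,v^{(N)}\in\{0,1\}^n$ and each setting below, there is a DBM with two hidden layers such that, for all $t$:
\begin{enumerate}
\item[(a)] with no masks, or with partial Dropout/DropConnect, $\|W\|^2\le34$ and $L(v^{(t)})\le\log N+1$;
\item[(b)] with DropConnect, $\|W\|^2\le34/p^2$ and $L(v^{(t)})\le\log N+1+3/p^2$;
\item[(c)] with Dropout and any given $s>2$, $\sum_{i,j}|W_{ij}|^s\le1$ and $L(v^{(t)})\le\log N+1$.
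\end{enumerate}
In (a), the visible marginal can be made arbitrarily close to the empirical distribution. The widths may depend on all the parameters.\done

If $P^*$ is uniform and $\La=n$, Jensen's inequality shows that every model has test loss at least $-\log(2^{-n}+e^{-n})\ge(n-1)\log2$. Hence, for fixed $p$, inequality \eqref{gen} with the loss $L$ fails in each of these settings unless $N=\Omega(2^n)$. Table 1 collects the conclusions. Its first row also uses that a bound on the $L^s$ penalty with $s\le2$ bounds $\|W\|$.

\begin{table}[h]
\centering
\begin{tabular}{lc}
\hline
Method & Examples needed, uniformly in the width\\
\hline
Dropout $+\ L^s$, fixed $0<s\le2$ & polynomial\\
Dropout alone, or with $L^s$, $s>2$ & $\Omega(2^n)$\\
$L^2$ alone, $B\ge34$ & $\Omega(2^n)$\\
DropConnect $+\ L^2$, $B\ge34/p^2$ & $\Omega(2^n)$\\
Partial Dropout/DropConnect $+\ L^2$, $B\ge34$ & $\Omega(2^n)$\\
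\hline
\end{tabular}
\caption{Sample size at which the training loss $L$ controls the truncated test loss of DBMs.}
\end{table}

Part (a) also shows that Corollary 1 is false with $p=1$. In a wide enough DBM, every $\ep$-minimizer of \eqref{obj} then has divergence at most $2\ep+34\lambda\le36\ep$ from the empirical distribution. It therefore gives the training set probability at least $1-36\ep$. These are statements about very wide networks. They do not conflict with the good results of partial DropConnect at the sizes tested by \citet{WK17}.

\section{Conclusion}
In deep Boltzmann machines, Dropout and weight decay do different jobs. Weight decay bounds the number of collective directions, and Dropout bounds the range of states along them that stable inference can use. Together they give generalization at any width and depth. The main open question is whether the sensitivity $S$ can be removed from Proposition 1, which would cover the exact Dropout likelihood of every DBM. It would also be useful to reduce the exponent $c$ and to treat the directed layers of deep belief networks.

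\section*{Supplementary Material}
We write $\poly$ for a quantity at most $R^c$. Such quantities never depend on the number of nodes or on the biases. For any matrix, $\|\cdot\|$ is the Frobenius norm.

\subsection*{A. A Moment Bound}
Write $W=A+W_0-A'$, the spectral parts with eigenvalues above $1/4$, in $[-1/4,1/4]$, and below $-1/4$. Then $A=U^TU$ and $\tr A+\tr A'\le4B$. Also $\|U\|_\op\le B^{1/4}$, and $U=GW$ for a matrix $G$ with $\|G\|_\op\le2$. Put $M=W-A$, and let $M_i$ and $U_i$ be the $i$-th columns. Since $W$ has zero diagonal,
\[
M\preceq W_0\preceq I/4,\qquad\|M\|^2\le B,\qquad M_{ii}=-|U_i|^2,\qquad\sum_i|(W_0)_{ii}|\le4B .
\]
Call a random vector $\xi$ {\it admissible} if its coordinates are independent, centered, and satisfy $Ee^{t\xi_i}\le e^{t^2/8}$ for all real $t$. Centered Bernoulli variables qualify by Hoeffding's lemma. So do centered Gaussians of variance at most $1/4$.

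\stmt{Lemma 1} For admissible $\xi$, the function $\Psi(r)=\log E\exp(\frac12\xi^TM\xi+r^T\xi)$ satisfies
\[
-B\le\Psi(r)\le3B+|r|^2 .
\]

\noindent{\it Proof.} Each variance is at most $1/4$, so $E[\frac12\xi^TM\xi]\ge-\tr A/8\ge-B$. Jensen's inequality gives the lower bound.

Let $g$ be a standard Gaussian vector. For a matrix $J$ with $\|J\|_\op\le2$,
\begin{equation}\label{gauss}
Ee^{|J\xi|^2/8}=Ee^{g^TJ\xi/2}\le Ee^{|J^Tg|^2/32}=\det(I-JJ^T/16)^{-1/2}\le e^{\|J\|^2/16}.
\end{equation}
Replace $M$ by $W_0$, and apply H\"older's inequality with three equal exponents to the linear, diagonal and off-diagonal parts.

The linear part gives $Ee^{3r^T\xi}\le e^{9|r|^2/8}$. For the diagonal part, use \eqref{gauss} with $J$ diagonal and $J_{ii}^2=12|(W_0)_{ii}|\le3$. This gives the bound $e^{3B}$. For the off-diagonal part, let $T$ be a uniformly random set of nodes, so that
\[
\tfrac32\sum_{i\ne j}(W_0)_{ij}\xi_i\xi_j=E_T\big[6\,\xi_T^T(W_0)_{T,T^c}\,\xi_{T^c}\big].
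\]
Apply Jensen's inequality in $T$, integrate $\xi_T$, and use \eqref{gauss} with $J=6(W_0)_{T,T^c}$. This also gives at most $e^{3B}$. Hence $\Psi(r)\le2B+3|r|^2/8$.\done

\subsection*{B. Proof of Proposition 2}
Let $H_u(x)=H(x)-|Ux-u|^2/2$, a quadratic polynomial with Hessian $M$. Let $Z_m(u)=\sum_{x\le m}e^{H_u(x)}$, so that $\phi_m(u)=\log Z_m-\log Z_m(u)$. By Brouwer's theorem there are vectors $\mu,\theta,\bar x$, depending on $u$ but not on $m$, with
\[
\mu=\si(\theta),\qquad\theta=\nabla H_u(\bar x),\qquad\bar x=\bar m\star\mu .
\]
Expanding at $\bar x$ gives, for a constant $c_u$,
\begin{equation}\label{expand}
H_u(x)=c_u+\theta^Tx+\tfrac12(x-\bar x)^TM(x-\bar x).
\end{equation}
Let $Q_m$ be the product distribution with means $m\star\mu$. Then
\begin{equation}\label{linear}
\log Z_m(u)=c_u+\sum_im_i\,\sop(\theta_i)+\rho_m,\qquad\rho_m=\log E_{Q_m}e^{\frac12(x-\bar x)^TM(x-\bar x)}.
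\end{equation}
When $m$ is random and $x\sim Q_m$, the $x_i$ are independent $Ber(\bar x_i)$, so $x-\bar x$ is admissible. Lemma 1 gives $E_me^{\rho_m}\le e^{3B}$, and Jensen's inequality gives $-B\le E_m\rho_m\le3B$. Since $E\rho_m^+\le\log(1+Ee^{\rho_m})\le3B+1$, we obtain
\begin{equation}\label{rho}
E_m|\rho_m|=2E\rho_m^+-E\rho_m\le7B+2 .
\end{equation}

Formula \eqref{linear} also holds for $\log Z_m$ if we add $|Ux-u|^2/2$ to the exponent defining $\rho_m$. By Jensen's inequality, the modified remainder has mean at least $-B+|U\bar x-u|^2/2$. Subtracting the two formulas,
\begin{equation}\label{center}
|U\bar x-u|^2\le2\phi(u)+8B\le2K .
\end{equation}

Make the same construction at $u'$, marked by primes, and let $\beta_i=\sop(\theta_i)-\sop(\theta_i')$ for hidden $i$. We have $\log Z_m(u)-\log Z_m(u')=\phi_m(u')-\phi_m(u)$, and $\phi_m\ge0$. By \eqref{linear} and \eqref{rho}, there is a constant $\beta_0$ with
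\[
E\Big|\beta_0+\sum_im_i\beta_i\Big|\le K .
\]
For an independent mask $m'$, it follows that $E|\sum_i(m_i-m_i')\beta_i|\le2K$. Each $m_i-m_i'$ is distributed as a uniform sign times an independent $Ber(2p(1-p))$ variable. Applying Jensen's inequality to the latter and Khintchine's inequality to the signs gives
\[
\sqrt2\,p(1-p)\,|\beta|\le2K .
\]

Finally, $\mu_i=1-e^{-\sop(\theta_i)}$, so $|\mu_i-\mu_i'|\le|\beta_i|$ at hidden nodes. This is where the $\{0,1\}$ coding is used. Hence $|\bar x-\bar x'|\le\sqrt n+2K/(p(1-p))$. Combining this with \eqref{center} at $u$ and $u'$ proves the proposition.\done

\subsection*{C. Proof of Proposition 3}
Fix $u^\circ$ with $\phi(u^\circ)\le\inf\phi+1$. By Proposition 2, there is $C_1=\poly$, $C_1\ge1$, with
\begin{equation}\label{cone}
|u-u^\circ|\le C_1(1+\phi(u))\qquad\text{for all }u .
\end{equation}
To any state $x$ we attach $y=Ux+g$, where $g$ is an independent standard Gaussian vector in $\mathbb R^d$. Under $P_m$, the density of $y$ is $(2\pi)^{-d/2}e^{-\phi_m(y)}$.

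\stmt{Lemma 2} If a rule $q$ has sensitivity at most $S$ and $D(q)\le\La$, then $E|y-u^\circ|\le\poly$ when $m$ is random and $x\sim q_m$.

\medskip\noindent{\it Proof.} Let $X=E|y-u^\circ|$, which is finite. By the data processing inequality,
\[
\La\ge E\phi_m(y)-\Ent(y\mid m),
\]
where the entropy is differential. Bound it by the cross-entropy against a product of Laplace densities centered at $u^\circ$, with scale $\gamma=4C_1\sqrt d$. This gives
\begin{equation}\label{ent}
E\phi_m(y)\le\La+d\log(2\gamma)+X/(4C_1).
\end{equation}

Take $a$ from \eqref{sens} and set $u=Ga$. Then $u$ is independent of $m$, and $E|y-u|^2\le4S^2+d$. From $|Ux'-u|^2/2\le|Ux'-y|^2+|y-u|^2$ and Jensen's inequality over $x'\sim P_m$, we get
\[
\phi_m(u)\le2\phi_m(y)+|y-u|^2 .
\]
Independence gives $E\phi(u)=E\phi_m(u)$. By \eqref{cone} and \eqref{ent},
\[
X\le E|y-u|+C_1\big(1+2E\phi_m(y)+4S^2+d\big)\le\poly+X/2 .
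\]
\done

Let $\cC=u^\circ+[-\Delta,\Delta)^d$. Write $P_m(v,\cC)$ for the probability under $P_m$ that the visible vector is $v$ and $y\in\cC$.

\stmt{Lemma 3} Suppose $\Delta=\poly$. There is $k=\poly$ such that, outside a set of masks of probability at most $\ep/\La$, some $F\in\cF_k$ satisfies
\[
|\log F(v)-\log P_m(v,\cC)|\le2\ep\qquad\text{for all }v .
\]

\noindent{\it Proof.} Take $\mu,\theta,\bar x$ from Section B at $u^\circ$, and let $\zeta=(m-\bar m)\star\mu$. Since $E|M\zeta|^2\le B/4$, we may restrict to masks with $|M\zeta|^2\le B\La/\ep$. Fix such a mask.

Write $x-\bar x=\xi+\zeta+e(v)$. Here $e(v)$ equals $x-\mu$ on visible nodes and vanishes elsewhere, while $\xi$ equals $x-m\star\mu$ on hidden nodes and vanishes elsewhere. Under $Q_m$ the vector $\xi$ is admissible; let $\Psi$ be its function from Lemma 1. We have
\[
H_{u^\circ+w}(x)=H_{u^\circ}(x)+w^T(Ux-u^\circ)-|w|^2/2 .
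\]
Inserting \eqref{expand} and summing over the hidden nodes gives
\begin{equation}\label{integral}
P_m(v,\cC)=\int_{[-\Delta,\Delta)^d}\exp\big(f_0(v)+l^Tw+\Theta(v,w)\big)\,dw ,
\end{equation}
where $f_0$ is a quadratic polynomial, $l$ is a constant vector, and
\[
\Theta(v,w)=w^TUe(v)-|w|^2/2+\Psi(r),\qquad r=M\zeta+Me(v)+U^Tw .
\]
Define $\kappa_i^2=|M_i|^2+|U_i|^2+(M\zeta)_i^2$. Uniformly over $v$ and over $w$ in the cube,
\begin{equation}\label{kappa}
\sum_i\kappa_i^2\le\poly,\qquad|r_i|\le(1+\sqrt n+|w|)\,\kappa_i,\qquad|r|\le\poly .
\end{equation}

{\it Step 1: discretizing $w$.} The function $\Psi$ is convex, so Lemma 1 gives $|\nabla\Psi(r)|\le4B+(|r|+1)^2$. Hence $\Theta$ is $\poly$-Lipschitz in $w$ on the cube. Divide each side into $2^j$ equal parts, with $2^j=\poly$ so large that $\Theta(v,\cdot)$ varies by at most $\ep$ on each cell. The lower corners $w(z)$ of the cells are affine functions of $z\in\{0,1\}^{jd}$. The integral of $e^{l^Tw}$ over a cell is one fixed constant times $e^{l^Tw(z)}$. Absorbing that constant in $f_0$, we find that \eqref{integral} is within a factor $e^{\pm\ep}$ of
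\begin{equation}\label{sum}
\sum_{z\in\{0,1\}^{jd}}\exp\big(f_0(v)+l^Tw(z)+\Theta(v,w(z))\big).
\end{equation}

{\it Step 2: replacing light nodes.} Call a hidden node light if $\kappa_i\le\tau$, with $\tau\le1$ chosen below. Replace the light $\xi_i$, one at a time, by centered Gaussians of the same variance. Every intermediate vector is admissible. Nodes with $\kappa_i=0$ have no effect, so consider one replacement with $\kappa_i>0$.

Let $\xi'$ be the current vector with coordinate $i$ set to zero, and let $\Psi'$ be its function from Lemma 1. Let $\nu$ be the law of $\xi'$ reweighted by $\exp(\frac12\xi'^TM\xi'+r^T\xi')$. If coordinate $i$ is the random variable $t$, then the current value of $\Psi(r)$ is
\[
\Psi'(r)+\log E_\nu E_t\,e^{\psi(t)},\qquad\psi(t)=\kappa_iYt+\tfrac12M_{ii}t^2,\qquad Y=(r_i+M_i^T\xi')/\kappa_i .
\]
By Lemma 1 and \eqref{kappa}, there is $C_2=\poly$ such that, for all real $\alpha$,
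\[
\log E_\nu e^{\alpha Y}=\alpha r_i/\kappa_i+\Psi'(r+\alpha M_i/\kappa_i)-\Psi'(r)\le C_2+3\alpha^2 .
\]
Averaging over $\alpha\sim N(0,1/12)$ gives $E_\nu e^{Y^2/24}\le\sqrt2\,e^{C_2}$. With $C_3=48(C_2+1)$, Jensen's inequality then gives $E_\nu e^{Y^2/C_3}\le2$. By \eqref{gauss}, $Ee^{t^2/C_3}\le2$ for both laws of $t$.

Since $-\kappa_i^2\le M_{ii}\le0$, we have
\[
|(e^\psi)'''(t)|=|\psi'(t)^3+3\psi'(t)\psi''(t)|\,e^{\psi(t)}\le4\kappa_i^3(1+|Y|+|t|)^3e^{\kappa_i|Yt|}.
\]
Suppose $\tau\le1/C_3$. Then $e^{\psi(t)}$ differs from its second-order Taylor polynomial at $0$ by at most
\[
\kappa_i^3(1+|Y|+|t|)^6e^{(Y^2+t^2)/(2C_3)}\le c\,\kappa_i^3C_3^3\,e^{(Y^2+t^2)/C_3}.
\]
The two laws of $t$ share their first two moments, and $t$ is independent of $Y$. So the replacement changes $E_\nu E_te^{\psi(t)}$ by at most $8cC_3^3\kappa_i^3$. Both values are at least $e^{-1/8}$ by Jensen's inequality. Therefore all the replacements together change $\Psi(r)$ by at most $16cC_3^3\tau\sum_i\kappa_i^2$. The constant $C_3$ does not depend on $\tau$, so this is at most $\ep$ for some $\tau=1/\poly$.

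{\it Step 3: integrating the Gaussians.} At most $\tau^{-2}\sum_i\kappa_i^2=\poly$ hidden nodes are not light. Let $z'$ be the binary states of those among them that the mask retains. The $Q_m$-probability of $z'$ is the exponential of an affine function. For fixed $z'$, the Gaussian integral over the light coordinates converges because $M\preceq I/4$. Its logarithm is a quadratic polynomial in $(r,z')$. Since $r$ is affine in $(v,z)$, the sum \eqref{sum} has become $\sum_{z,z'}e^{f(v,z,z')}$ with $f$ quadratic. As $\cF_k\subset\cF_{k+1}$, one value $k=\poly$ serves for all networks and masks.\done

We now prove Proposition 3. Take $\eta=1/\poly$ with $\eta\La+2\sqrt\eta\le\ep$. By Lemma 2 and Markov's inequality, we can choose $\Delta=\poly$ so that every rule in that lemma has $y\notin\cC$ with probability at most $\eta$.

Let $q$ be such a rule at $v$, and let $\eta_m$ be this probability given $m$. The binary entropy of $\eta_m$ is at most $2\sqrt{\eta_m}$, so data processing gives
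\[
\KL(q_m\|P_m)\ge-(1-\eta_m)\log P_m(v,\cC)-2\sqrt{\eta_m}.
\]
Using $\min\{\alpha,\La\}\le(1-\eta_m)\alpha+\eta_m\La$ and averaging over $m$,
\[
E_m\min\{-\log P_m(v,\cC),\La\}\le D(q)+\ep .
\]
This inequality is trivial when $D(q)>\La$. Hence it holds with $L_S(v)$ in place of $D(q)$.

For the masks covered by Lemma 3, let $F_m=e^{-2\ep}F$. Then
\[
e^{-4\ep}P_m(v,\cC)\le F_m(v)\le P_m(v).
\]
For the other masks, let $F_m$ be the positive constant $\min_vP_m(v)$. These masks contribute at most $\ep$ to the truncated loss. The total error is $6\ep$, and we rescale $\ep$.\done

\subsection*{D. Proofs of Proposition 1 and Corollary 1}
We use the theorem of \citet{W68} in the form given by \citet{GJ95}. If $J\ge r$, then $J$ real polynomials of degree at most $j$ in $r$ variables have at most $(8ejJ/r)^r$ sign patterns in $\{-,0,+\}^J$.

For $F\in\cF_k$, let
\[
[F](v)=\ep\cdot\#\{i\in\mathbb Z:\ 1\le i\le\La/\ep,\ F(v)\le e^{-i\ep}\}.
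\]
We may take the quadratic defining $F$ to be multilinear. Then $F(v)$ is a polynomial of degree at most $r$ in the exponentials of its $r\le(n+k+1)^2$ coefficients. The function $[F]$ is determined by the signs of at most $2^n\La/\ep$ such polynomials. So there are at most $e^{\poly}$ functions $[F]$, each with values in $[0,\La]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ they all satisfy
\[
E_{P^*}[F]\le\frac1N\sum_t[F](v^{(t)})+\ep .
\]

When $F\le1$, we have $[F]\le\min\{-\log F,\La\}\le[F]+\ep$. Apply this to the functions $F_m\le P_m$ of Proposition 3 and average over $m$:
\[
E_{P^*}\ell_\La\le\frac1N\sum_tE_m\min\{-\log F_m(v^{(t)}),\La\}+2\ep\le\frac1N\sum_tL_S(v^{(t)})+3\ep .
\]
Rescaling $\ep$ proves Proposition 1.\done

For Corollary 1, evaluate the true network with the blind rule that masks its own exact posterior. Let $\omega_m$ be the sum of $|W^*_{ij}|$ over dropped $i$ and retained $j$. The marginal of the retained nodes in the unmasked network is proportional to $P_m$ times a factor in $[e^{-\omega_m},e^{\omega_m}]$. It is therefore at most $e^{2\omega_m}P_m$. Since $E\omega_m\le(1-p)B_1$, the true network has
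\[
L(v)\le-\log P^*(v)+\ep,\qquad\lambda\|W^*\|^2\le\ep .
\]

The probability that $-\log P^*(v)>n+\alpha$ is at most $e^{-\alpha}$. By Bernstein's inequality, the sample mean of $-\log P^*$ is at most $\Ent(P^*)+\ep$ with probability at least $1-\delta/2$. On this event, every $\ep$-minimizer has objective value at most $\Ent(P^*)+4\ep\le n+2$. As $L\ge0$, it has $\|W\|^2\le B:=(n+2)/\lambda$.

Apply Proposition 1 with this $B$, with $S=\sqrt B$, $\La=\log(2^n/\ep)$, and failure probability $\delta/2$. It gives $E_{P^*}\ell_\La\le\Ent(P^*)+5\ep$. Finally, $\hat P\ge(1-\ep)E_m\max\{P_m,e^{-\La}\}$, so Jensen's inequality gives $-\log\hat P\le\ell_\La+2\ep$.\done

\subsection*{E. Proof of Proposition 4}
(a) Number the examples $v^{(0)},\ldots,v^{(N-1)}$, and put $w_t=\alpha(2v^{(t)}-1)$. The first hidden layer contains $N-1$ groups of $K$ nodes. Let $r_t$ be the mean state of group $t$, and let $r=\sum_{t\ge1}r_t$. Each hidden layer also contains $J$ further nodes. Let $X$ and $Y$ be the sums of $(2h_i-1)/\sqrt J$ over these nodes in the first and second layer, respectively. For $\gamma>1$ and $\beta=\sqrt{1-1/(2\gamma)}$, take
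\[
H=(v-\tfrac12)^T\Big(w_0+\sum_{t\ge1}r_t(w_t-w_{t-1})\Big)-\gamma\sum_{t\ge1}(2t-1)r_t+\beta XY+rY .
\]
Up to a constant, this is a DBM. The sum of its squared edge weights is at most $16+4(\alpha^2n+1)N/K$. Given $\alpha$, fix $K$ so that this is at most $17$, which gives $\|W\|^2\le34$.

Sum out the nodes in $X$ and $Y$. Under uniform states, as $J\to\infty$,
\[
Ee^{\beta XY+rY}\to\sqrt{2\gamma}\,e^{\gamma r^2}.
\]
This follows from the central limit theorem. Uniform integrability holds because $X$ and $Y$ are independent and sub-Gaussian with variance proxy $1$, and $\beta<1$. In the limit, the terms containing $\gamma$ add up, apart from a constant, to
\[
-\gamma\Big(\sum_tr_t(1-r_t)+2\sum_{t'<t}(1-r_{t'})r_t\Big).
\]
This is nonpositive. It vanishes exactly on the $N$ states in which the first $t$ groups are on and the others are off, $0\le t<N$. In such a state the visible field is $w_t$, and summing over $v$ gives $(2\cosh(\alpha/2))^n$ for every $t$.

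As $\gamma\to\infty$, the visible marginal therefore tends to the uniform mixture of the $N$ product distributions with fields $w_t$. As $\alpha\to\infty$, this mixture tends to the empirical distribution. For the partial methods, pad the layers with isolated nodes until every node and edge used above is protected.

(b) Let $\bar P$, $\bar W$ and $\bar Z$ belong to the network in (a). Use the weights $W=\bar W/p$ and the same biases. For the blind rule $q=\bar P(\cdot\mid v)$,
\[
D(q)=-\log\bar P(v)+E_m\log Z_m-\log\bar Z .
\]
By Jensen's inequality and Hoeffding's lemma,
\[
E_m\log\frac{Z_m}{\bar Z}\le\log E_{\bar P}E_m\exp\Big(\sum_{i<j}(m_{ij}-p)W_{ij}x_ix_j\Big)\le\frac18\sum_{i<j}W_{ij}^2\le\frac3{p^2}.
\]

(c) We first build an RBM, by splitting each example-specific node of \citet{LB08} into many rarely active copies. Use zero visible biases. For each distinct example, use $K$ hidden nodes with input $\theta_0-\gamma\,\mathrm{dist}(v,v^{(t)})$. Here dist is the Hamming distance and $\sop(\theta_0)=(n+1)/(pK)$.

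Let $\gamma\to\infty$ and then $K\to\infty$. The unnormalized log-probability of $v$ converges in $L^1$, over the mask, to $n+1$ at the examples and to $0$ elsewhere. The loss is a Lipschitz function of these $2^n$ numbers. So for suitable $K$ and $\gamma$, the loss at each example is less than $\log N+1/2$. Fix this RBM, with hidden vector $z$ and interaction $v^TCz$.

Now place $z$ in the second hidden layer, keeping all biases, and remove the direct interaction. The first layer has $n$ groups of $J$ nodes. For $\mu=\si(\theta_1)$ and $\varsigma=\sqrt{pJ\mu(1-\mu)}$, a node of group $j$ has input
\[
\theta_1+u_j/\varsigma,\qquad u_j=\alpha v_j+(Cz)_j/\alpha .
\]
Add the linear terms $-\sum_j(pJ\mu u_j/\varsigma+\alpha^2v_j/2)$ to $H$. Suppose $J_j$ nodes of group $j$ are retained, and sum them out. By Taylor's theorem, up to a constant, this group and its linear terms contribute
\[
v_j(Cz)_j+\frac{(Cz)_j^2}{2\alpha^2}+\frac{(J_j-pJ)\mu u_j}{\varsigma}+o(1),
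\]
where $o(1)\to0$ in $L^1$ as $J\to\infty$. The third term is centered, with variance at most $u_j^2\mu/(1-\mu)$. Taking $\alpha$ large, then $\mu$ small, then $J$ large, we recover the RBM on $(v,z)$ with arbitrarily small error in $L^1$.

As the blind rule, draw $z$ from the RBM posterior and draw the nodes of group $j$ independently with input $\theta_1+\alpha v_j/\varsigma$. By the chain rule, the first layer adds at most $\max_z|Cz|^2/(2\alpha^2)+o(1)$ to the loss. The loss can thus be kept below $\log N+1$. For fixed $\alpha$ and $\mu$ there are $O(J)$ weights, each $O(J^{-1/2})$. Hence $\sum_{i,j}|W_{ij}|^s\to0$ for $s>2$.\done

\subsection*{F. The Sensitivity Bounds}
If $\xi$ has independent centered coordinates of variance at most $1/4$, then $E|W\xi|^2\le B/4$. For (i), take $a=W(\bar m\star\tilde x)$ and condition on $\tilde x$. For (iii), take $a=E[Wx]$.

For (ii), run the same updates from the same starting point with $\bar m$ in place of $m$, obtaining $\bar\nu$. Let $e_t$ be the root mean square of $|\nu-\bar\nu|$ after $t$ updates. The root mean square of $|W(m\star\nu-\bar m\star\bar\nu)|$ is then at most $\sqrt B(e_t+\frac12)$. Since $\si'\le1/4$,
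\[
e_{t+1}+\tfrac12\le(1+\sqrt B/4)(e_t+\tfrac12),\qquad e_0=0 .
\]
Take $a=W(\bar m\star\bar\nu)$ after $T$ updates. The final sampling adds at most $\sqrt B/2$, which gives the stated bound.\done

\end{document}
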